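\documentclass[11pt,a4paper,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3.2cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbb{F}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mH}{\mathcal{H}}

\title[Projective codes of given minimum locality]{The Largest Length of a Projective Code of Given Minimum Locality, up to a Factor of Two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The dual distance bound of Gruica, Jany and Ravagnani limits the locality of a linear code, but it is void when the dual distance is at most the field size~$q$. We show that the length still limits the locality in this range. If a linear code of dimension $k$ has dual distance at least $3$, and the smallest recovery set of some coordinate has size $r$, then the length is at most $(r-1)q^{k-r+1}+2(1+q+\dots+q^{k-r})$. Explicit codes show that this is sharp within a factor of two for all $q$ and all $2\le r\le k$. For $q\ge3$ this determines, up to an additive error of one, the largest minimum locality of such a code of given length and dimension. The bound improves by a factor of about $\mu$ when the dual distance is at least $\mu+2$ and $\mu\le q$ is a power of the characteristic.
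\end{abstract}

\maketitle

\section{Introduction}

A distributed storage system replaces a failed server by reading some of the surviving ones. The number of servers that must be read is the \emph{locality} of the underlying code~\cite{GHSY}. A linear code of dimension $k$ and minimum distance at least $2$ always has locality $k$, and it is useful for local repair only if it does better.

Most bounds in this area, including the recent LP bounds of~\cite{LWX,KX}, say that the locality cannot be too small. Gruica, Jany and Ravagnani~\cite{GJR} (see also~\cite{GJR2}) used duality to show that it cannot be too large either. For a code over $\F_q$ with redundancy at least $2$ and dual distance $d^\perp$, the size $r$ of the smallest recovery set of a recoverable coordinate satisfies
\begin{equation}\label{eq:gjr}
r+\frac{d^\perp}{q}\le k+1 .
\end{equation}
This is the source of their dual distance bound. It gives nothing when $d^\perp\le q$, which is the usual situation for codes used in storage.

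We ask how far \eqref{eq:gjr} can be improved in that range. For $3\le d^\perp\le q$ there are codes of arbitrarily large dimension with $r=k$, so an improvement has to involve a further parameter. We use the length $n$. Our main result (Corollary~\ref{cor:main}) implies that every code with $d^\perp\ge3$ satisfies
\begin{equation}\label{eq:new}
r+\log_q\frac{\mu(n-2)}{r+1}\le k+1 ,
\end{equation}
where $\mu$ is any power of the characteristic with $1\le\mu\le\min\{q,d^\perp-2\}$. No such bound holds for $d^\perp=2$, since the other coordinates can then be repeated at will.

For the class of all codes with $d^\perp\ge3$ this is essentially the final answer. Our bound on the length is sharp within a factor of two for every $q$, $k$ and $r$ (Theorem~\ref{thm:two}). For $q\ge3$ it determines the largest minimum locality up to one, for every length and dimension (Corollary~\ref{cor:one}). In the extreme case $r=k$ the bound reads $n\le(k-1)q+2$, against a construction of length about $kq/2$. Thus a single coordinate that is as hard to repair as in an MDS code already forces the length to be linear in both $k$ and $q$.

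The same results bound the covering radius of codes of minimum distance at least $3$ (Corollary~\ref{cor:cov}). In that form the binary case goes back to Z\'emor~\cite{Zemor}. For general $q$ we know of no earlier bound of the correct order; the closest results are recalled in Section~\ref{sec:prel}.

\section{Preliminaries}\label{sec:prel}

In the sequel $q$ is a power of the prime $p$. We write $[m]=\{1,\dots,m\}$ and $\theta_j=(q^j-1)/(q-1)$. Codes are linear, and $n,k,d,d^\perp$ denote length, dimension, minimum distance and dual distance. A code is \emph{projective} if $d^\perp\ge3$.

\begin{definition}
Let $\mC\le\F_q^n$ be a code. A \emph{recovery set} for $i\in[n]$ is a subset of $[n]\setminus\{i\}$ on which the entries of any codeword determine its $i$th entry. We let $r_i(\mC)$ be the least size of such a set, or $\infty$ if there is none. The \emph{minimum locality} of $\mC$ is $r(\mC)=\max_i r_i(\mC)$.
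\end{definition}

It will be convenient to work with the columns of a generator matrix.

\begin{definition}
Let $S=(s_1,\dots,s_m)$ be a list of vectors. A \emph{circuit} of $S$ is a minimal subset of $[m]$ that indexes linearly dependent vectors. The \emph{$S$-rank} of a vector $v$ is the least number of members of $S$ whose span contains $v$.
\end{definition}

By the standard dual description of locality (see \cite[Lemma~3.1]{GJR}), $r_i(\mC)$ is the $S$-rank of the $i$th column, where $S$ lists the other columns. The dual distance is the least size of a circuit of the list of all columns. In particular, $r(\mC)$ is finite exactly when $d\ge2$, and then $d^\perp-1\le r(\mC)\le k$.

The following is \cite[Proposition~4.1]{GJR}, applied to the dual code.

\begin{theorem}[Dual distance bound]\label{thm:gjr}
Let $\mC\le\F_q^n$ be a code with $n-k\ge2$. If $r_i(\mC)$ is finite, then $r_i(\mC)\le k+1-d^\perp/q$.
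\end{theorem}

A bound that involves the length follows from a theorem of Klopsch and Lev on arbitrary finite abelian groups \cite[Theorem~2.9]{KL09}, applied to the set of scalar multiples of the other columns.

\begin{theorem}\label{thm:KL}
Let $\mC\le\F_q^n$ be a projective code with $4\le r=r(\mC)<\infty$. Then $1+(q-1)(n-1)\le 2q^k/(r+1)$.
\end{theorem}

Neither theorem is used in our proofs. The second has order $q^{k-1}/r$, whereas the truth will turn out to have order $rq^{k-r+1}$.

\begin{remark}
Three special cases were understood before.
\begin{enumerate}
\item For $q=2$ the problem is that of the largest generating set of $\F_2^k$ with given diameter; see~\cite{Zemor,KL03,Lev}. The results of~\cite{KL03} on sets of maximal diameter also cover $q=3$ with $r=k$. We claim nothing new in these cases.
\item For $r=k$, Theorem~\ref{thm:gjr} can be used to show that the matroid of the other columns has no $M(K_{q+1})$-minor. Hence $n\le c(q)k$ by the density theorems of~\cite{GW,NNR}. This route cannot give a constant $c(q)$ that is polynomial in $q$, because $\mathrm{PG}(q-2,q)$ has no such minor either.
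\item If $d^\perp=k+1$, then the code is MDS, and its length is the subject of the MDS conjecture. This was proved for prime fields by Ball~\cite{Ball}, and proofs covering all fields have recently appeared; see~\cite{CH,MDS}. Our bounds add nothing for MDS codes.
\end{enumerate}
\end{remark}

\section{A Residue Functional for Codes with Large Locality}\label{sec:res}

In this section we attach to a vector of large $S$-rank a non-zero linear functional on the polynomials of degree $m-k$, and show that it vanishes on certain Frobenius powers. In Section~\ref{sec:appl} this will force $m$ to be small.

The functional is a sum over bases of the kind found in Lawrence's volume formula~\cite{Lawrence} and in the Jeffrey--Kirwan residue~\cite{BV}, and Lemma~\ref{lem:poly} is the usual cancellation of poles in such sums. Identities from Lagrange interpolation, as in Lemma~\ref{lem:phi}, are also central in the work on the MDS conjecture~\cite{Ball,CH}. What we add is the comparison of a moving vector with its Frobenius conjugate.

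\begin{notation}\label{not:main}
Fix a power $\mu$ of $p$ with $1\le\mu\le q$, and put $\kappa=q/\mu$. Let $R=\F_q[X_1,\dots,X_k]$, let $R_e$ be its homogeneous part of degree $e$, and identify $V=\F_q^k$ with $R_1$. Let $S=(s_1,\dots,s_m)$ be a list that spans $V$ and whose circuits all have at least $\mu+2$ elements. Put $D=m-k$.

For a $k$-subset $B\subseteq[m]$, let $[B]$ be the determinant of the vectors $s_j$, $j\in B$, in increasing order. We call $B$ a \emph{basis} if $[B]\ne0$. Let $b=(b_1,\dots,b_m)$ be indeterminates. For a basis $B$, let $x_B\in\F_q[b]^k$ be the point with $s_j(x_B)=b_j$ for all $j\in B$, and put
$$y_j(B)=s_j(x_B)-b_j .$$
For $j\notin B$ this is a non-zero linear form in $b$.
\end{notation}

Below, $L$ is a field containing $\F_q$, and the $b_j$ are indeterminates over $L$.

\begin{definition}
Let $\ell$ be a function from the bases to $L$, extended by zero to the other $k$-subsets. For $f\in L[X]$ we put
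$$\Lambda_\ell(f)=\sum_{B\text{ basis}}\frac{\ell(B)\,f(x_B)}{[B]\prod_{j\notin B}y_j(B)}\in L(b).$$
We call $\ell$ a \emph{cocycle} if $\sum_{i=0}^k(-1)^i\ell(T\setminus\{t_i\})=0$ for every subset $T=\{t_0<\dots<t_k\}$ of $[m]$. We say that $\Lambda_\ell$ \emph{annihilates} a homogeneous polynomial $h$ if it vanishes on all homogeneous multiples of $h$ of degree $D$.
\end{definition}

The cocycle condition has coefficients $\pm1$. Therefore the $p$th power of a cocycle is again a cocycle.

We will use the following form of Cramer's rule. Let $T=\{t_0<\dots<t_k\}$ index a spanning set, and put $B_i=T\setminus\{t_i\}$ and $c_{t_i}=(-1)^i[B_i]$. Then
\begin{equation}\label{eq:cramer}
\sum_{t\in T}c_ts_t=0 .
\end{equation}
The support of $c$ is the unique circuit $Z\subseteq T$, and $B_i$ is a basis if and only if $t_i\in Z$.

\begin{lemma}\label{lem:poly}
Let $\ell$ be a cocycle and let $f\in L[X]$ be homogeneous. Then $\Lambda_\ell(f)=0$ if $\deg f<D$, and $\Lambda_\ell(f)\in L$ if $\deg f=D$. Moreover, for $E\subseteq[m]$ and $h$ homogeneous of degree $D-|E|$ we have
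\begin{equation}\label{eq:delete}
\Lambda_\ell\Big(h\prod_{j\in E}s_j\Big)=\sum_{B\cap E=\emptyset}\frac{\ell(B)\,h(x_B)}{[B]\prod_{j\notin B\cup E}y_j(B)} .
\end{equation}
In particular, $\Lambda_\ell\big(\prod_{j\notin B}s_j\big)=\ell(B)/[B]$ for every basis $B$.
\end{lemma}

\begin{proof}
The rational function $\Lambda_\ell(f)$ is homogeneous of degree $\deg f-D$ in $b$. For the first claim it therefore suffices to show that it has no poles.

Let $T,c,Z$ be as in \eqref{eq:cramer} and put $\gamma=\sum_{t\in T}c_tb_t$. Up to a scalar, $\gamma$ depends only on $Z$. For $t_i\in Z$, evaluating \eqref{eq:cramer} at $x_{B_i}$ gives $\gamma+c_{t_i}y_{t_i}(B_i)=0$, that is,
$$[B_i]\,y_{t_i}(B_i)=-(-1)^i\gamma .$$
So $y_j(B)$ is proportional to the form $\gamma$ of the circuit contained in $B\cup\{j\}$. For fixed $B$, distinct indices $j$ give distinct circuits, and hence all poles are simple.

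Fix a circuit $Z$. The bases whose denominator is divisible by $\gamma$ split into disjoint groups $\{B_i\mid t_i\in Z\}$, one for each spanning $(k+1)$-set $T\supseteq Z$. The group of $T$ contributes
$$-\frac1\gamma\sum_{t_i\in Z}(-1)^i\ell(B_i)\,\frac{f(x_{B_i})}{\prod_{j\notin T}y_j(B_i)} .$$
On the hyperplane $\gamma=0$, each $x_{B_i}$ solves all the equations $s_t(x)=b_t$ with $t\in T$, so these points coincide. The last fraction is then independent of $i$, and the sum vanishes because $\ell$ is a cocycle. Thus there is no pole along $\gamma=0$.

For \eqref{eq:delete}, extend $\Lambda_\ell$ linearly over $L[b]$. Replacing $\prod_{j\in E}s_j$ with $\prod_{j\in E}(s_j-b_j)$ only adds terms of degree less than $D$ in $X$, so it does not change the value. At $x_B$ the new product equals $\prod_{j\in E}y_j(B)$, which is zero if $B$ meets $E$.
\end{proof}

We now produce cocycles from vectors in general position.

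\begin{notation}
For a linear form $v\in L[X]$ and a basis $B$, write $v=\sum_{j\in B}u_j(B,v)s_j$, and put $u_j(B,v)=0$ for $j\notin B$. We call $v$ \emph{free} if $u_j(B,v)\neq0$ for all bases $B$ and all $j\in B$. For free $v$ we put
$$\phi_v(B)=\Big([B]\prod_{j\in B}u_j(B,v)\Big)^{-1}.$$
Finally, $\sigma(v)$ is the linear form obtained by raising the coefficients of $v$ to the $q$th power.
\end{notation}

\begin{lemma}\label{lem:phi}
Let $v$ be free, $j\in[m]$ and $0\le e\le\mu$. Then $B\mapsto\phi_v(B)\,u_j(B,v)^e$ is a cocycle.
\end{lemma}

\begin{proof}
The condition is empty for sets $T$ that do not span, so let $T,c,Z$ be as in~\eqref{eq:cramer}. Choose $a\in L^m$ supported on $T$ with $v=\sum_ta_ts_t$, and extend $c$ by zero. Consider the rational function
$$\omega(\zeta)=\frac{(a_j+\zeta c_j)^e}{\prod_{t\in T}(a_t+\zeta c_t)} .$$
For $t_i\in Z$, the factor indexed by $t_i$ vanishes at a unique value $\zeta_i$, and $a+\zeta_ic$ is the vector of coefficients of $v$ in the basis $B_i$. As $v$ is free, no other factor of the denominator vanishes at $\zeta_i$. Hence $\omega$ has at most a simple pole at $\zeta_i$, with residue
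$$\frac{u_j(B_i,v)^e}{c_{t_i}\prod_{t\in B_i}u_t(B_i,v)}=(-1)^i\phi_v(B_i)\,u_j(B_i,v)^e .$$
The denominator of $\omega$ has degree $|Z|\ge\mu+2\ge e+2$, so these residues sum to zero.
\end{proof}

\begin{proposition}\label{prop:ann}
Let $v$ be free. Then $\ell=\phi_v^{\,\kappa}$ is a cocycle, and $\Lambda_\ell$ annihilates both $v^\kappa$ and $\sigma(v)$.
\end{proposition}

\begin{proof}
Write $u_j$ for the function $B\mapsto u_j(B,v)$. By Lemma~\ref{lem:phi}, and since $\kappa$ is a power of $p$, the functions
$$\ell,\qquad \ell u_j^\kappa=(\phi_vu_j)^\kappa,\qquad \ell u_j^q=(\phi_vu_j^\mu)^\kappa$$
are cocycles. The $s_j$ have coefficients in $\F_q$, so $\sigma(v)=\sum_ju_j(B)^qs_j$ for every basis $B$. Therefore
$$v(x_B)^\kappa=\sum_{j=1}^mu_j(B)^\kappa b_j^\kappa,\qquad \sigma(v)(x_B)=\sum_{j=1}^mu_j(B)^qb_j .$$
It follows that
$$\Lambda_\ell(g\,v^\kappa)=\sum_jb_j^\kappa\,\Lambda_{\ell u_j^\kappa}(g),\qquad \Lambda_\ell(g\,\sigma(v))=\sum_jb_j\,\Lambda_{\ell u_j^q}(g).$$
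If $\deg g<D$, both sums vanish by Lemma~\ref{lem:poly}.
\end{proof}

The main result of this section is obtained by letting $v$ approach a vector defined over $\F_q$ from a generic direction. Let $\xi_1,\dots,\xi_k$ be new indeterminates, and put $K=\F_q(\xi_1,\dots,\xi_k)$ and $w=\sum_i\xi_iX_i$.

\begin{theorem}\label{thm:limit}
Let $s_0\in V$ be non-zero of $S$-rank $r$. For a basis $B$, let $B^+=\{j\in B\mid u_j(B,s_0)\ne0\}$. Put
$$\ell_0(B)=\Big([B]\prod_{j\in B^+}u_j(B,s_0)\prod_{j\in B\setminus B^+}u_j(B,w)\Big)^{-\kappa}\quad\text{if }|B^+|=r,$$
and $\ell_0(B)=0$ otherwise. Then $\ell_0$ is a non-zero cocycle with values in $K$, and $\Lambda_{\ell_0}$ annihilates $s_0$ and $w^\kappa$.
\end{theorem}

\begin{proof}
Let $L=K(\tau)$ for an indeterminate $\tau$, and let $v=s_0+\tau w$. For $j\in B$ we have $u_j(B,v)=u_j(B,s_0)+\tau u_j(B,w)$ and $u_j(B,w)\neq0$, so $v$ is free. Every basis has $|B^+|\ge r$, and some basis attains equality. Hence the cocycle $\ell=\tau^{(k-r)\kappa}\phi_v^{\,\kappa}$ has no pole at $\tau=0$, and its value there is $\ell_0\ne0$. In particular $\ell_0$ is a cocycle.

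By Proposition~\ref{prop:ann}, $\Lambda_\ell$ annihilates $v^\kappa$ and $\sigma(v)=s_0+\tau^q\sigma(w)$. It therefore also annihilates
$$\tau^{-\kappa}\big(v^\kappa-\sigma(v)^\kappa\big)=\big(w-\tau^{q-1}\sigma(w)\big)^\kappa .$$
Setting $\tau=0$ gives the theorem.
\end{proof}

\section{Applications}\label{sec:appl}

We first derive the bound on the length. We then give constructions that show how close it is to the truth, and finally we remove the remaining gap for $r=k\le4$.

\subsection{A Dual Distance Bound}

The general case will be reduced to the cases $r=k$ and $r=k-1$. In the next two propositions, $S$ is as in Notation~\ref{not:main}.

\begin{proposition}\label{prop:zero}
If some $s_0\in V$ has $S$-rank $k$, then $m\le(k-1)\kappa+1$.
\end{proposition}

\begin{proof}
Here $B^+=B$ for all bases, so the cocycle $\ell_0$ of Theorem~\ref{thm:limit} has values in $\F_q$. By Lemma~\ref{lem:poly}, $\lambda=\Lambda_{\ell_0}$ is a non-zero $\F_q$-linear functional on $R_D$. For $g\in R_{D-\kappa}$ we have
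$$0=\lambda(gw^\kappa)=\sum_i\xi_i^\kappa\,\lambda(gX_i^\kappa).$$
So $\lambda$ annihilates every $X_i^\kappa$, and hence $x^\kappa$ for every $x\in V$. It also annihilates~$s_0$. Extend $s_0$ to a basis $x_1,\dots,x_{k-1},s_0$ of $V$. Then $R/(x_1^\kappa,\dots,x_{k-1}^\kappa,s_0)$ is non-zero in degree $D$, which gives $m-k\le(k-1)(\kappa-1)$.
\end{proof}

\begin{proposition}\label{prop:one}
Let $s_0\in V$ be non-zero of $S$-rank $r=k-1$. Let $\mH$ be the set of hyperplanes of $V$ that contain $s_0$ and are spanned by members of $S$. Then, for every $H\in\mH$, at most $\kappa\big((r-1)(q-1)+2\big)$ members of $S$ lie outside $H$.
\end{proposition}

\begin{proof}
For each $H\in\mH$ choose a non-zero point $z_H\in\F_q^k$ at which all forms in $H$ vanish. These points are pairwise non-proportional, and $s_0(z_H)=0$.

\smallskip
\emph{Step 1: splitting the functional.} A basis $B$ has $|B^+|=k-1$ if and only if $k-1$ of its members lie in some $H\in\mH$. This $H$ is then unique, and the remaining index $j\in B$ satisfies $u_j(B,w)=w(z_H)/s_j(z_H)$. Therefore the cocycle of Theorem~\ref{thm:limit} is
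$$\ell_0=\sum_{H\in\mH}\frac{\ell_H}{w(z_H)^\kappa},$$
where $\ell_H$ has values in $\F_q$ and is non-zero exactly on the bases with $k-1$ members in $H$. The linear forms $w(z_H)$ in $\xi$ are pairwise non-proportional, so the functions $w(z_H)^{-\kappa}$ are linearly independent over $\F_q$. Hence each $\ell_H$ is a cocycle, and $\lambda_H=\Lambda_{\ell_H}$ is an $\F_q$-linear functional on $R_D$.

Let $g\in R_{D-\kappa}$. Since $\Lambda_{\ell_0}$ annihilates $w^\kappa$, we have
$$\sum_{H\in\mH}\frac{\sum_i\lambda_H(gX_i^\kappa)\,\xi_i^\kappa}{\sum_iX_i(z_H)^\kappa\,\xi_i^\kappa}=0 .$$
Numerators and denominators are linear forms in the algebraically independent elements $\xi_i^\kappa$, and the denominators are pairwise non-proportional. So each fraction is a constant $\alpha_H(g)\in\F_q$. This gives
\begin{equation}\label{eq:alpha}
\lambda_H(gx^\kappa)=\alpha_H(g)\,x(z_H)^\kappa\quad\text{for all }x\in V,\qquad\text{and}\qquad\sum_{H\in\mH}\alpha_H(g)=0 .
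\end{equation}
In particular, $\lambda_H$ annihilates $x^\kappa$ for every $x\in H$. The forms in $H$ generate the homogeneous ideal of $z_H$. Hence $\lambda_H$ annihilates $h^\kappa$ for every homogeneous $h\in R$ with $h(z_H)=0$.

\smallskip
\emph{Step 2: one summand is non-zero.} Fix $H\in\mH$, let $I=\{j\mid s_j\in H\}$, and put $m'=m-|I|$. Let $A\subseteq I$ index a basis of $H$ and put $f=\prod_{j\in I\setminus A}s_j$. This polynomial has degree $D-(m'-1)$. We claim that there is a constant $c\neq0$ with
\begin{equation}\label{eq:eval}
\lambda_H(fh)=c\,h(z_H)\quad\text{for all }h\in R_{m'-1}.
\end{equation}
For $i\in A$, the set $E=(I\setminus A)\cup\{i\}$ misses only $k-2$ elements of $I$, so it meets every basis in the support of $\ell_H$. By \eqref{eq:delete}, $\lambda_H$ annihilates $fs_i$. Thus $\lambda_H(fh)=0$ whenever $h(z_H)=0$, which proves \eqref{eq:eval} for some $c$. Now take $j_0\notin I$ and $B=A\cup\{j_0\}$. The product $\prod_{j\notin B}s_j$ is a multiple of $f$, and $\lambda_H$ takes the value $\ell_H(B)/[B]\neq0$ on it. So $c\ne0$.

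\smallskip
\emph{Step 3: isolating that summand.} Choose a basis $x_1,\dots,x_r,s_0$ of $V$ with $x_1(z_H)=1$ and $x_2,\dots,x_r\in H$. The polynomial
$$\delta=x_1\prod_{i=2}^r\big(x_1^{q-1}-x_i^{q-1}\big)$$
has degree $N=(r-1)(q-1)+1$. It satisfies $\delta(z_H)=1$, and $\delta(z_{H'})=0$ for all other $H'\in\mH$.

Suppose that $m'-1\ge\kappa(N+1)$, and put
$$g=f\,\delta^\kappa\,x_1^{\,m'-1-\kappa(N+1)}\in R_{D-\kappa}.$$
For $H'\ne H$ the functional $\lambda_{H'}$ annihilates $\delta^\kappa$, so $\alpha_{H'}(g)=0$. On the other hand, $\alpha_H(g)=\lambda_H(gx_1^\kappa)=c\ne0$ by \eqref{eq:eval}. This contradicts \eqref{eq:alpha}. Hence $m'\le\kappa(N+1)$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\mu$ be a power of $p$ with $1\le\mu\le q$. Let $S$ be a list of $m$ vectors in $\F_q^k$ whose circuits all have at least $\mu+2$ elements. If some non-zero vector has finite $S$-rank $r$, then
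$$m\le1+\frac q\mu\Big((r-1)q^{k-r}+2\theta_{k-r}\Big).$$
\end{theorem}

\begin{proof}
Let $s_0$ be that vector, and let $W\ni s_0$ be spanned by $r$ members of $S$. Then $\dim W=r$, and $s_0$ has rank $r$ with respect to every sublist containing these members. By Proposition~\ref{prop:zero}, applied in $W$, at most $(r-1)\kappa+1$ members lie in $W$.

Each other member lies in one of the $\theta_{k-r}$ subspaces $W'\supset W$ of dimension $r+1$. If $W'\setminus W$ contains a member, then the members in $W'$ span $W'$, and we can apply Proposition~\ref{prop:one} in $W'$ with $H=W$. Altogether,
$$m\le(r-1)\kappa+1+\kappa\big((r-1)(q-1)+2\big)\theta_{k-r},$$
which is the stated bound.
\end{proof}

Taking for $S$ all columns but one of a generator matrix, we obtain the bound announced in the introduction.

\begin{corollary}\label{cor:main}
Let $\mC\le\F_q^n$ be a projective code of dimension $k$, and suppose that $r=r_i(\mC)$ is finite for some $i$. For every power $\mu$ of $p$ with $1\le\mu\le\min\{q,d^\perp-2\}$ we have
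$$n\le2+\frac q\mu\Big((r-1)q^{k-r}+2\theta_{k-r}\Big).$$
In particular,
$$n\le U_q(k,r):=(r-1)q^{k-r+1}+2\theta_{k-r+1}.$$
\end{corollary}

Inequality \eqref{eq:new} follows from $\theta_{k-r}\le q^{k-r}$. For $\mu=2$ and $r=3$, Corollary~\ref{cor:main} holds with equality for the hyperoval codes and for the binary first-order Reed--Muller codes of dimension $k\ge3$. In geometric terms, the case $\mu=1$ and $r=k$ of Theorem~\ref{thm:main} says the following: if more than $(k-1)q+1$ points span $\mathrm{PG}(k-1,q)$, then the hyperplanes that they span cover the whole space.

\subsection{Constructions}

To measure the quality of the bound, we introduce the following quantities.

\begin{notation}
Let $N_q(k,r;g)$ be the largest length of a code over $\F_q$ of dimension $k$, minimum locality exactly $r$, and dual distance at least $g$. For $1\le r\le k$, put
$$M_r=\begin{cases}qr/2&\text{if $r$ is even,}\\ q(r-1)/2+1&\text{if $r$ is odd,}\end{cases}\qquad L_q(k,r)=M_r\,q^{k-r}+\theta_{k-r}+1 .$$
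\end{notation}

The construction is a cone over a direct sum of punctured lines. Passing to a cone is the analogue of the lifting from quotient groups used in~\cite{KL09}.

\begin{proposition}\label{prop:con}
Let $2\le r\le k$. There is a projective code of dimension $k$ and length $L_q(k,r)$ with $r(\mC)=r$. Moreover, for every $n$ with $k+1\le n\le L_q(k,r)$ there is a projective code of dimension $k$ and length $n$ with $r\le r(\mC)<\infty$.
\end{proposition}

\begin{proof}
Write $\F_q^k=V_1\oplus\dots\oplus V_t\oplus U$, where $t=\lceil r/2\rceil$ and $\dim U=k-r$. All $V_i$ have dimension $2$, except that $\dim V_t=1$ when $r$ is odd. Choose non-zero $e_i\in V_i$. If $\dim V_i=2$, let $S_i$ consist of representatives of the $q$ projective points of $V_i$ other than $\langle e_i\rangle$. If $\dim V_i=1$, let $S_i=\{e_i\}$.

Let $S$ consist of the vectors $s+u$ with $s\in\bigcup_iS_i$ and $u\in U$, together with representatives of the projective points of $U$. These are $L_q(k,r)-1$ pairwise non-proportional vectors. Put $s_0=e_1+\dots+e_t$. Projecting onto the $V_i$ shows that any expression for $s_0$ uses at least $\dim V_i$ members of $S_i+U$ for each $i$. Hence $s_0$ has $S$-rank exactly $r$. As $r\ge2$, the code with columns $S\cup\{s_0\}$ is projective.

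Write $s_0$ as a combination of $a_1,\dots,a_r\in\bigcup_iS_i$, and let $u_1,\dots,u_{k-r}\in S$ be a basis of $U$. In the basis
$$a_1+u_1+\dots+u_{k-r},\ a_2,\dots,a_r,\ u_1,\dots,u_{k-r},$$
all coefficients of $s_0$ are non-zero. So in any subset of $S\cup\{s_0\}$ that contains this basis and $s_0$, every vector is in the span of the others. This proves the second claim.

For the first claim it remains to check that the coordinates of the members of $S$ have locality at most $r$ in the full code. This is clear if $k=r$. If $k>r$, every member of $S$ is collinear with two others, because $(s+u)-(s+u')\in U$.
\end{proof}

\begin{theorem}\label{thm:two}
For all $q$ and all $2\le r\le k$ we have
$$L_q(k,r)\le N_q(k,r;3)\le U_q(k,r)\le 2L_q(k,r)-2 .$$
\end{theorem}

\begin{proof}
The first two inequalities are Proposition~\ref{prop:con} and Corollary~\ref{cor:main}. With $j=k-r$ we have $U_q(k,r)=(r-1)q^{j+1}+2q^j+2\theta_j$. This equals $2L_q(k,r)-2$ if $r$ is odd. If $r$ is even, it is at most $rq^{j+1}+2\theta_j=2L_q(k,r)-2$.
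\end{proof}

Table~\ref{tab} lists some values. Theorem~\ref{thm:gjr} does not restrict the length for any of these parameters.

\begin{table}[h!]
\caption{Bounds on $N_q(k,r;3)$}
\centering
\renewcommand\arraystretch{1.2}
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$q$ & $k$ & $r$ & construction & Corollary~\ref{cor:main} & Theorem~\ref{thm:KL}\\ \hline\hline
3 & 8 & 6 & 86 & 161 & 937\\ \hline
4 & 6 & 5 & 38 & 74 & 455\\ \hline
4 & 6 & 6 & 13 & 22 & 390\\ \hline
5 & 8 & 6 & 382 & 687 & 27902\\ \hline
5 & 8 & 8 & 21 & 37 & 21702\\ \hline
8 & 6 & 6 & 25 & 42 & 10700\\ \hline
\end{tabular}
\label{tab}
\end{table}

Read as a bound on the locality, Theorem~\ref{thm:two} leaves at most one unit of room.

\begin{corollary}\label{cor:one}
Let $q\ge3$, $k\ge2$ and $k+1\le n\le\theta_k$. Let $\rho$ be the largest $r\in[k]$ with $n\le L_q(k,r)$. Then the largest minimum locality of a projective code of length $n$, dimension $k$ and minimum distance at least $2$ is $\rho$ or $\rho+1$.
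\end{corollary}

\begin{proof}
The number $\rho$ exists because $L_q(k,1)>\theta_k$. The lower bound is Proposition~\ref{prop:con} if $\rho\ge2$. If $\rho=1$, take any $n$ distinct projective points that include a circuit of size $k+1$.

For the upper bound, let $\mC$ be such a code. We may assume that $r=r(\mC)\ge3$. Then $M_{r-1}\ge r$, because $q\ge3$, and so
$$n\le U_q(k,r)\le rq^{k-r+1}+\theta_{k-r+1}\le L_q(k,r-1).$$
Hence $r-1\le\rho$.
\end{proof}

The covering radius of a code is the largest $S$-rank of a vector, where $S$ lists the columns of a full-rank parity-check matrix. This gives the following reformulation.

\begin{corollary}\label{cor:cov}
Let $2\le r\le k$. The largest length of a linear code over $\F_q$ with redundancy $k$, covering radius $r$ and minimum distance at least $3$ lies between $L_q(k,r)-1$ and $U_q(k,r)-1$. These two numbers differ by a factor less than $2$.
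\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main} with $\mu=1$. For the lower bound use the list $S$ from the proof of Proposition~\ref{prop:con}. A vector of $U$ has $S$-rank at most $1$. Any other vector has $S$-rank at most $r$, since its component in $U$ can be absorbed into one of the summands. The vector $s_0$ has $S$-rank $r$. The last claim follows from Theorem~\ref{thm:two}.
\end{proof}

We now turn to larger dual distance, in the case $r=k$.

\begin{theorem}\label{thm:girth}
Let $3\le g\le q$, let $k$ be a multiple of $g-1$, and let $\mu$ be the largest power of $p$ with $\mu\le g-2$. Then
$$\frac{qk}{g-1}\le N_q(k,k;g)-1\le\frac{qk}{\mu}.$$
The two sides differ by a factor of at most $p$, and by the factor $1+1/\mu$ if $g=\mu+2$.
\end{theorem}

\begin{proof}
Corollary~\ref{cor:main} gives $n-1\le1+(k-1)q/\mu\le kq/\mu$.

For the lower bound, write $\F_q^k=V_1\oplus\dots\oplus V_t$ with $\dim V_i=g-1$. In each $V_i$ take the $q+1$ columns of a doubly extended Reed--Solomon code. Call one of them $e_i$, and put the other $q$ into $S$. Then $s_0=e_1+\dots+e_t$ has $S$-rank $k$. The circuits of $S\cup\{s_0\}$ have size $g$ or $k+1\ge g$, and every vector lies in one of them. So the resulting code has length $tq+1$, dual distance $g$ and minimum locality $k$.

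Finally, $g-1\le p\mu$ by the choice of $\mu$.
\end{proof}

The codes in this proof have $n-k\ge2$. They show that the threshold $d^\perp>q$, above which Theorem~\ref{thm:gjr} gives $r<k$, cannot be lowered.

\subsection{Dimension at Most Four}

For $r=k\le4$ the construction is optimal. The proof uses the derivation $\sum_iY_i^q\,\partial/\partial Y_i$, which is a standard tool for hyperplane arrangements over finite fields; see~\cite{Yoshinaga}.

\begin{theorem}\label{thm:four}
For all $q$ and $k\in\{2,3,4\}$ we have $N_q(k,k;3)=L_q(k,k)$. These numbers are $q+1$, $q+2$ and $2q+1$, respectively.
\end{theorem}

\begin{proof}
Only the upper bounds are left to prove. Let $s_0$ be a column of rank $k$ with respect to the other columns $s_1,\dots,s_m$. The case $k=2$ is trivial. For $k=3$, the $s_j$ lie on distinct lines through $s_0$, so $m\le q+1$.

Let $k=4$. Choose a basis $Y_1,Y_2,Y_3,s_0$ and write $s_j=t_j+c_js_0$, where $t_j$ is a linear form in $Y=(Y_1,Y_2,Y_3)$. The $t_j$ are non-zero and pairwise non-proportional. They define $m$ distinct lines $\Gamma_j$ in the projective plane over $\overline{\F}_q$. Let $\Gamma$ be their reduced union.

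Let $z\in\Gamma$. The $s_j$ with $z\in\Gamma_j$ span a space of dimension at most $3$, which therefore does not contain $s_0$. So there is a vector $a_z$ with $t_j(a_z)=c_j$ for all these~$j$. No single vector $a$ satisfies $t_j(a)=c_j$ for all $j\in[m]$, because the $s_j$ span the whole space.

For $a\in\overline{\F}_q^{\,3}$ put $F_a=\det(Y,Y^q,a)$, where $Y^q=(Y_1^q,Y_2^q,Y_3^q)$. This form has degree $q+1$ and is linear in $a$. As $\Gamma_j$ is defined over $\F_q$, the form $F_a$ vanishes identically on $\Gamma_j$ if and only if $t_j(a)=0$. Consider $F_{a_z}$ on the open subset of $\Gamma$ obtained by removing the lines that miss $z$. These local sections agree on overlaps, so they glue to a section of $\mathcal O_\Gamma(q+1)$. Since $H^1(\mathbb P^2,\mathcal O(q+1-m))=0$, this section is the restriction of a form $F$ of degree $q+1$. Thus
\begin{equation}\label{eq:F}
F\equiv F_a\pmod{t_j}\qquad\text{whenever }t_j(a)=c_j .
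\end{equation}

Let $\vartheta=\sum_iY_i^q\,\partial/\partial Y_i$. We have $\vartheta(t_j)=t_j^q$ and $\vartheta(F_a)=0$. By \eqref{eq:F}, the form $\vartheta(F)$ of degree $2q$ is divisible by every $t_j$.

Suppose that $m>2q$. Then $\vartheta(F)=0$, so the gradient of $F$ is a syzygy of the regular sequence $Y_1^q,Y_2^q,Y_3^q$ with entries of degree $q$. Hence $\nabla F=Y^q\times a$ for a constant vector $a$. Euler's identity gives $F=(q+1)F=Y\cdot\nabla F=F_a$. By~\eqref{eq:F} we get $t_j(a)=c_j$ for all $j$, a contradiction. Therefore $m\le2q$.
\end{proof}

\section{Discussion and Future Work}

We have shown that the dual distance bound of~\cite{GJR} can be improved, in the range where it is void, by bringing in the length. For projective codes we have also shown how far this can go: the resulting bound is sharp within a factor of two in the length and, for $q\ge3$, within one unit in the locality.

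We have not removed the factor of two in general. We conjecture that $N_q(k,k;3)=L_q(k,k)$ for all $q$ and $k\ge2$; Theorem~\ref{thm:four} proves this for $k\le4$. Direct sums of lines are not the only codes of this length. For an odd prime $q$, take the differences of two unit vectors in the sum-zero hyperplane of $\F_q^q$, one for each unordered pair, together with the all-one vector. This gives a code with $r=k=q-1$ and length $qk/2+1$.

The dependence on the dual distance is less complete. For $r=k$, Theorem~\ref{thm:girth} determines it within a factor of two in even characteristic, under the assumptions stated there. For $d^\perp\le p+1$, however, only $\mu=1$ is available, and it would be interesting to know whether $\mu$ can always be replaced by $\min\{q,d^\perp-2\}$. For $d^\perp\ge4$ and $r<k$ we have no general matching construction.

\end{document}
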